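# Sharp Rates for the Functional t-SVD of Gaussian Multi-Output Functions under Learned Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional t-SVD (Ft-SVD) of Wang et al. approximates an $s$-smooth function of two features, of dimensions $D_1\ge D_2$, with squared error $O(r^{-2s/D_2})$ at tubal rank $r$. This bound makes no use of the freedom to choose the orthogonal transform of the $K$ outputs. We determine, up to constants, how much that freedom is worth when the outputs are independent Gaussian fields with a Matérn-type spectrum. Put $D=D_1+D_2$ and let $r\ge2$. Nothing is gained while $K\le r^{D/D_2}$. For larger $K$, the best orthogonal transform has expected squared error per output of order $K^{-2s/D}$ if $2s<D$, and $K^{-1}(Kr)^{-(2s-D)/(D+D_2)}$ if $2s>D$, with a logarithmic factor at $2s=D$. An explicit algorithm attains these rates. Neither a nonuniform allocation of the ranks nor a redundant tight frame improves them. In the same model, we find the sharp rates at tubal rank one, for invertible transforms, and for any fixed number of features of equal dimension.

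## 1 Introduction

Multi-output regression predicts several responses from the same features. To handle feature combinations that are missing from the training data, a situation known as combinatorial distribution shift (CDS) [14], Wang et al. [17] introduced the Ft-SVD. It mixes the outputs of $F:\mathcal X\times\mathcal Y\to\mathbb R^K$ by an orthogonal matrix $M$ and takes the SVD of each resulting frequency component. Their risk bounds depend on the tails of these SVDs, and their Theorem 3 bounds the squared tail by $O(r^{-2s/D_2})$ for Sobolev functions.

That bound is the same for every $M$, although the point of the transform is to lower the rank, and [17] lists data-dependent transforms among the possible choices. In the worst case the choice is irrelevant: if $F=(f,0,\dots,0)$, every frequency component is a multiple of $f$. But this example has only one real output. The question that remains is: *for a typical smooth function with many outputs, how far can the best transform improve the Ft-SVD rate?*

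**Our contributions.** We answer this question for independent Gaussian outputs of smoothness $s$ (Assumption 1). All rates concern the expected squared error per output and are sharp up to constants.

- We find the rate of the best orthogonal transform for all $K$ and $r$ (Theorem 1). It changes form at $2s=D$. Above this point, rank two is polynomially better in $K$ than rank one.
- We show that the rate for $r\ge2$ cannot be beaten by multi-rank truncation or by tight frames (Theorem 2). For fixed $r$, invertible transforms give a better power of $K$ exactly when $2s>D$ (Theorem 3).
- We prove that principal component analysis (PCA) of the outputs gains nothing when the spectrum is constant on dyadic scales (Theorem 4). We then construct an optimal transform, whose guarantee also covers correlated outputs (Theorem 5).
- We obtain the sharp rate, for $r\ge2$ and features of equal dimension, in the higher-order format proposed in [17] (Theorem 6).

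For example, two scalar features, $s=5/2$ and $2\le r\le\sqrt K$ give the following errors.

| Transform | Tubal rank | Error |
|---|---|---|
| Fixed orthogonal | $r$ | $r^{-5}$ |
| Best orthogonal | $1$ | $K^{-1}$ |
| Best orthogonal | $r$ | $K^{-2}r^{-1}$ |
| Best invertible | $r$ | $K^{-5/2}$ |

**Brief related work.** Transform-based tensor products come from [9]. Their Eckart–Young theorem is proved in [10], and the transforms that admit it are characterized in [12]. The rate in [17] applies the scalar estimate of [6] to each component. Transforms have been obtained from PCA of the outputs [15, 11], optimized numerically [11, 13], or replaced by tight frames [8]. The problem we study is the functional version of Prototype Problem 3.2 of Newman and Keegan [13]. We know of no earlier sharp rate for its optimal value.

The closest mathematical precedent is in quantum information. Mixing outputs corresponds to changing the decomposition of a mixed state [7], and tubal rank corresponds to Schmidt number [16]. Aubrun, Szarek and Ye [1] showed that a random state on $\mathbb C^d\otimes\mathbb C^d$ becomes separable at an environment dimension between $cd^3$ and $Cd^3\log^2d$. The same cubic scaling appears here. Their result concerns exact decompositions at one scale with an unrestricted number of terms. We must use only $K$ terms and find the error across infinitely many scales. Our construction borrows block factor-width-two decompositions [2, 19]. Our lower bounds use Warren's sign-counting method [18] and the idea of an entanglement witness.

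**Notations.** We write $[n]=\{1,\dots,n\}$, and $F^{(k)}$ for the $k$-th component of $F$. The norm $\|\cdot\|$ is the Euclidean, Frobenius or $L^2$ norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. The rank and singular values $\sigma_j$ of a bivariate function are those of its integral operator. Constants in $\lesssim$ and $\asymp$ depend only on $s$, the number and dimensions of the features, and the constant $\kappa$ below.

## 2 Functional t-SVD under Learned Transforms

### 2.1 A Transform Perspective of Multi-output Approximation

We first define the errors to be compared.

**Definition 1** (Approximation errors). *For an invertible $M\in\mathbb R^{K\times K}$, let*
$$E_r(M)=\frac1K\inf\big\{\|F-H\|^2:\ \operatorname{rank}(MH)^{(k)}\le r\text{ for all }k\big\}.$$
*The multi-rank error $\bar E_r(M)\le E_r(M)$ is defined by the weaker constraint $\sum_k\operatorname{rank}(MH)^{(k)}\le Kr$. A tight frame is a matrix $M\in\mathbb R^{K'\times K}$ with $M^\top M=I$, for any $K'\ge K$. Its spectral tail is*
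$$\mathrm{tail}_r(M)=\frac1K\sum_{k=1}^{K'}\sum_{j>r}\sigma_j\big((MF)^{(k)}\big)^2 .$$

For orthogonal $M$ we have $E_r(M)=\mathrm{tail}_r(M)$, and the truncated Ft-SVD attains this error [17, Theorem 2]. We next say what a typical function is.

**Assumption 1** (Gaussian outputs of smoothness $s$). *Fix integers $D_1\ge D_2\ge1$, put $D=D_1+D_2$, and fix $s>0$ and $\kappa\ge1$. For orthonormal bases $\{u_i\}$ of $L^2(\mathcal X)$ and $\{v_j\}$ of $L^2(\mathcal Y)$,*
$$F(x,y)=\sum_{i,j\ge1}w_{ij}\,g_{ij}\,u_i(x)v_j(y),$$
*where the $g_{ij}\sim\mathcal N(0,I_K)$ are independent, and the weights $w_{ij}>0$ satisfy*
$$\kappa^{-1}\le w_{ij}^2\,\ell_{ij}^{\,2s+D}\le\kappa,\qquad \ell_{ij}:=\max\{i^{1/D_1},j^{1/D_2}\}.$$

Here $\ell_{ij}$ plays the role of spatial frequency. With real Fourier bases on tori, the assumption covers independent periodic Matérn fields of smoothness $s$. These lie almost surely in every Sobolev space of order below $s$.

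### 2.2 Sharp Rates for the Best Transform

The answer is expressed by the function
$$\rho(K,r)=\begin{cases}
r^{-2s/D_2}, & K\le r^{D/D_2},\\
K^{-2s/D}, & K>r^{D/D_2},\ 2s<D,\\
K^{-1}\log\big(eK/r^{D/D_2}\big), & K>r^{D/D_2},\ 2s=D,\\
K^{-1}(Kr)^{-\frac{2s-D}{D+D_2}}, & K>r^{D/D_2},\ 2s>D.
\end{cases}$$

**Theorem 1** (Best orthogonal transform). *Under Assumption 1, for all $K\ge1$ and $r\ge2$,*
$$\mathbb E\inf_{M\in O(K)}E_r(M)\asymp\rho(K,r).$$
*The same holds for $r=1$ if $2s\le D$. If $r=1$ and $2s>D$, the left side is of order $1/K$.*

The proof is completed in Appendix D.1. To interpret the rate, define
$$\Phi_K(L)=\int_L^\infty t^{-2s}\min\Big\{1,\frac{t^D}K\Big\}\frac{dt}t,\qquad L_*=\max\big\{r^{1/D_2},(Kr)^{1/(D+D_2)}\big\}. \tag{1}$$
Then $\rho(K,r)\asymp\Phi_K(L_*)$. Up to frequency $L$ there are $n=L^D$ coefficient vectors, and an orthogonal transform preserves their Gram matrix. For $n\le K$, this imposes about $n^2$ constraints on the roughly $KrL^{D_1}$ parameters of $K$ components of rank $r$. The two counts meet at $L^{D+D_2}=Kr$. Lower frequencies can be represented exactly, while each higher scale loses a fraction of order $\min\{1,n/K\}$ of its energy.

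The ERM-DS algorithm of [17] gives each component its own rank, and framelet methods add redundancy. *Can either device improve the rate?*

**Theorem 2** (Multi-ranks and tight frames). *Under Assumption 1, for all $K,r\ge1$,*
$$\mathbb E\inf_{M\in O(K)}\bar E_r(M)\gtrsim\rho(K,r),\qquad \mathbb E\inf_{M\text{ tight frame}}\mathrm{tail}_r(M)\gtrsim\rho(K,r).$$

See Appendix C for the proof. The second bound also covers complex unitary transforms. Stacking the real and imaginary parts of a unitary matrix gives a tight frame and at most doubles the ranks.

The remaining restriction is orthogonality itself.

**Theorem 3** (Best invertible transform). *Under Assumption 1, for all $K,r\ge1$,*
$$\mathbb E\inf_{M\in GL(K)}E_r(M)\asymp\mathbb E\inf_{M\in GL(K)}\bar E_r(M)\asymp\big(r^{1/D_2}+K^{1/D}\big)^{-2s}.$$

This is proved in Appendix D.2. For fixed $r$ and growing $K$, orthogonality therefore costs a constant factor if $2s<D$, a factor $\log K$ if $2s=D$, and a power of $K$ if $2s>D$.

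## 3 Constructing a Rate-Optimal Transform

### 3.1 Fixed and PCA-based Transforms

**How do the usual choices perform?** A common data-dependent transform diagonalizes the output Gram matrix $\Sigma_F=\iint FF^\top$. This matrix can miss the entire gain.

**Theorem 4** (No gain from the output Gram matrix). *Under Assumption 1, $\mathbb E\,E_r(M)\asymp r^{-2s/D_2}$ for all $K,r\ge1$ in each of these cases:*

*(I) $M\in O(K)$ is deterministic.*

*(II) $M\in O(K)$ is a measurable function of $\Sigma_F$, and $w_{ij}$ depends only on $\lceil\log_2\ell_{ij}\rceil$.*

The proof is in Appendix D.3.

### 3.2 The Gram-Splitting Algorithm

We describe the algorithm for correlated outputs $\Gamma F$, where $\Gamma\in\mathbb R^{K\times K}$ is deterministic and scaled so that $\|\Gamma\|_{\rm op}=1$. The effective number of outputs is $\nu=\|\Gamma\|^2\in[1,K]$. Independent outputs have $\Gamma=I$ and $\nu=K$.

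Number the pairs $(i,j)$ as $a=1,2,\dots$ in order of nondecreasing $\ell_{ij}$, and let $c_a=w_a\Gamma g_a$ be the coefficients of $\Gamma F$. For $r\ge2$, put
$$L=\big\lfloor(\nu r/1728)^{1/(D+D_2)}\big\rfloor,\qquad n=L^D .$$
If $L^{D_2}\le r$, return $\hat M=I$. Otherwise perform four steps.

1. **Grouping.** Partition the first $n$ indices, which form the box $[L^{D_1}]\times[L^{D_2}]$, into $m$ groups. Each group takes $\lfloor r/2\rfloor$ values of $j$, except that the last may take fewer.

2. **Gram Splitting.** Let $W=(\langle c_a,c_b\rangle)_{a,b\le n}$, with blocks $W_{\alpha\beta}$ indexed by the groups. For $\alpha<\beta$, form
$$S_{\alpha\beta}=\begin{pmatrix}W_{\alpha\alpha}/(m-1)&W_{\alpha\beta}\\ W_{\beta\alpha}&W_{\beta\beta}/(m-1)\end{pmatrix}.\tag{2}$$
If one of these is not positive semidefinite, return $\hat M=I$.

3. **Factorization.** Pad each $S_{\alpha\beta}^{1/2}$ with zero columns outside groups $\alpha$ and $\beta$. Stack the results into $X\in\mathbb R^{K_0\times n}$, where $K_0=(m-1)n$. Then $X^\top X=W$.

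4. **Completion.** Let $n'=n+K-K_0$. Apply Gram–Schmidt to $c_1,\dots,c_{n'}$ to get orthonormal vectors $z_1,\dots,z_{n'}$. If a residual vanishes, choose the next vector by a fixed rule from the earlier ones. Return an orthogonal $\hat M$ such that
$$\hat M[c_1,\dots,c_n]=\begin{pmatrix}X\\0\end{pmatrix},\qquad \hat Mz_{n+k}=e_{K_0+k}\quad(1\le k\le K-K_0).\tag{3}$$

The algorithm reads at most $K$ coefficient vectors and uses only standard matrix factorizations. It needs neither $s$ nor the weights.

**Theorem 5** (Guarantee for Gram splitting). *Under Assumption 1, for every such $\Gamma$ and every $r\ge2$, the algorithm is well defined. The $r$-term truncated Ft-SVD $H$ of $\Gamma F$ under $\hat M$ satisfies*
$$\mathbb E\|\Gamma F-H\|^2\lesssim\nu\,\rho(\nu,r).$$
*If $\Gamma$ is an orthogonal projection, no choice of orthogonal transform achieves a smaller order.*

The proof is in Appendix B.

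**Consequences for regression under CDS.** Take the reference measure to be the training block $\mathcal D_{1\otimes1}$ of [17], which is also an admissible test distribution there. The ERM and ERM-DS predictors have bounded tubal rank and multi-rank, respectively. By Theorem 2, any predictor of total rank at most $Kr$ has expected excess risk $\gtrsim K\rho(K,r)$ on this block. This holds for every sample size and every way of learning an orthogonal transform.

Theorem 5 also gives a caution. Many independent outputs are nearly of tubal rank two under a fitted transform, so a small fitted rank does not by itself indicate dependence among the outputs.

## 4 Extensions, Conclusion and Limitation

**Extension to higher-order Ft-SVD.** For $N$ features, Section 4 of [17] proposes a decomposition with a core of t-scalars. A core of size $r\times\dots\times r$ gives each frequency component multilinear rank at most $(r,\dots,r)$. Define $E_r(M)$ by this constraint. Let every feature have dimension $D_0$. Extend Assumption 1 to products of $N$ basis functions, with $D=ND_0$ and $\ell_{i_1\dots i_N}=\max_ki_k^{1/D_0}$.

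**Theorem 6** (Higher-order rate). *In this model, for fixed $N\ge2$ and all $K\ge1$, $r\ge2$,*
$$\mathbb E\inf_{M\in O(K)}E_r(M)\asymp\Phi_K\big(d_*^{1/D_0}\big),\qquad d_*=\max\big\{r,\ (Kr)^{\frac1{2N-1}},\ (Kr^N)^{\frac1{2N}}\big\}.$$

The last term comes from the parameters of the core and matters only for $N\ge3$. The proof is in Appendix D.4.

**Conclusion.** In the Gaussian model, a fitted transform improves the order of the Ft-SVD error exactly when $K/r^{D/D_2}\to\infty$. We have determined the size of the improvement and a transform that attains it.

**Limitation.** Our results are average-case statements about approximation. The algorithm uses exact coefficients. We do not analyze its estimation from samples, or show that the covariate-shift assumption of [17] holds under $\hat M$. For correlated outputs, we prove a matching lower bound only when $\Gamma$ is a projection.

# Supplementary Materials

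Appendix A collects elementary estimates and two cited tools. Appendix B analyzes the algorithm, Appendix C proves the main lower bounds, and Appendix D completes the other proofs.

## A Preliminaries

**The rate function.** These facts hold for real $K\ge1$. If $K\le r^{D/D_2}$, then $L_*=r^{1/D_2}\ge K^{1/D}$ and $\Phi_K(L_*)=r^{-2s/D_2}/(2s)$. Otherwise $L_*=(Kr)^{1/(D+D_2)}\le K^{1/D}$ and
$$\Phi_K(L_*)=\frac1K\int_{L_*}^{K^{1/D}}t^{D-2s-1}dt+\frac{K^{-2s/D}}{2s}.$$
In each case $\Phi_K(L_*)\asymp\rho(K,r)$. Substitution in (1) gives $\lambda^{-2s}\Phi_K(L)\le\Phi_K(\lambda L)\le\Phi_K(L)$ for $\lambda\ge1$. So constant factors in $L$ do not affect the order.

**Initial boxes.** For an integer $L$, the first $L^D$ indices form $[L^{D_1}]\times[L^{D_2}]$. Hence $w_a^2\asymp a^{-1-2s/D}$, and comparison with an integral gives
$$\sum_{a>L^D}w_a^2\min\{1,a/K\}\lesssim\Phi_K(\max\{L,1\})\qquad(L=0,1,2,\dots).\tag{4}$$
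Keeping only the box with $L=\lfloor r^{1/D_2}\rfloor$ gives tubal rank at most $r$ under every transform. For $\Gamma F$, its expected squared error is
$$\nu\sum_{a>L^D}w_a^2\lesssim\nu\,r^{-2s/D_2}.\tag{5}$$

**Dyadic boxes.** For $L\in\{1,2,4,\dots\}$, put $p=L^{D_1}$, $q=L^{D_2}$ and $Q_L=(p,2p]\times(q,2q]$. These boxes are disjoint. On $Q_L$ we have $L<\ell_{ij}\le2L$, so $w_{ij}^2\asymp L^{-2s-D}$. For $L_0\ge1$,
$$\sum_{L\ge L_0\text{ dyadic}}L^{-2s}\min\{1,L^D/K\}\gtrsim\Phi_K(L_0).\tag{6}$$

**Lemma A.1** (Gordon's inequalities with Gaussian concentration [5, 3]). *Let $G$ be a standard Gaussian $K\times n$ matrix, and let $\|\Gamma\|_{\rm op}=1$ and $\nu=\|\Gamma\|^2$. Let $S$ be a set of unit vectors with Gaussian width $\omega=\mathbb E\sup_{x\in S}\langle g,x\rangle$. For $u>0$, with probability at least $1-2e^{-u^2/2}$,*
$$\sup_{x\in S}\big|\,\|\Gamma Gx\|-\sqrt\nu\,\big|\le\omega+1+u.$$

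Indeed, the comparison inequalities place the expected maximum and minimum of $\|\Gamma Gx\|$ within $\omega$ of $\mathbb E\|\Gamma g\|\in[\sqrt\nu-1,\sqrt\nu]$. Both are 1-Lipschitz functions of $G$. For the whole sphere, $\omega\le\sqrt n$.

**Lemma A.2** (Warren [18], in the form of [4]). *For $J\ge P$, any $J$ real polynomials of degree at most $\tau$ in $P$ variables take at most $(8e\tau J/P)^P$ sign vectors in $\{-1,0,1\}^J$.*

## B Analysis of the Algorithm

We state the two lemmas for arbitrary groups so that they also apply to Theorem 6.

**Lemma B.1** (Steps 2 and 3). *Partition $[n]$ into $m\ge2$ groups of size at most $t$, and suppose $\nu\ge144\,tm^2$. Then $n\le K_0\le K/2$. With probability at least $1-m^2e^{-t}$, all matrices (2) are positive semidefinite.*

*Proof.* First, $n\le K_0=(m-1)n\le m^2t\le K/144$.

Rescaling the $c_a$ changes (2) by a diagonal congruence, so we may take $w_a=1$. Apply Lemma A.1 with $u=\sqrt{2t}$ to the at most $2t$ columns in each pair of groups. Outside an event of probability $m^2e^{-t}$, all their singular values differ from $\sqrt\nu$ by at most
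$$2\sqrt{2t}+1\le4\sqrt t\le\sqrt\nu/(3m).$$
The Gram matrix of each pair is then within $\nu/m$ of $\nu I$ in spectral norm. Hence
$$\frac{W_{\alpha\alpha}}{m-1}\succeq\frac{\nu(1-1/m)}{m-1}I=\frac\nu mI,\qquad\|W_{\alpha\beta}\|_{\rm op}\le\frac\nu m,$$
and $S_{\alpha\beta}\succeq0$. ∎

**Lemma B.2** (Step 4). *Let $n\le K_0\le K/2$, and let $\mathcal A$ be the event that Step 2 succeeds. On $\mathcal A$, an orthogonal $\hat M$ satisfying (3) exists. There is also a function $H$ such that the coefficients of each component of $\hat MH$ are supported on two groups or on one index, and*
$$\mathbb E\big[1_{\mathcal A}\|\Gamma F-H\|^2\big]\le2\nu\sum_{a>n}w_a^2\min\{1,a/\nu\}.$$
*This includes the case $n=K_0=0$, where $\mathcal A$ is the sure event.*

*Proof.* The vectors $z_{n+1},\dots,z_{n'}$ are orthonormal and orthogonal to $c_1,\dots,c_n$. Since $X^\top X=W$, the vectors in (3) and their prescribed images have the same Gram matrix. So $\hat M$ exists.

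Give $H$ the coefficient $c_a$ for $a\le n$, the coefficient $\langle c_a,z_a\rangle z_a$ for $n<a\le n'$, and zero afterwards. By (3), the first $K_0$ components of $\hat MH$ have the rows of $X$ as coefficients. Component $K_0+k$ is supported on index $n+k$.

For $n<a\le n'$, the residual is $\Pi c_a$, where $\Pi$ projects onto the span of $z_1,\dots,z_{a-1}$. Both $\Pi$ and $\mathcal A$ are determined by $c_1,\dots,c_{a-1}$. Conditionally on these, the mean squared residual is
$$w_a^2\operatorname{tr}(\Pi\,\Gamma\Gamma^\top)\le w_a^2\min\{a,\nu\}.$$
For $a>n'\ge K/2\ge\nu/2$, it is $w_a^2\nu\le2w_a^2\min\{a,\nu\}$. Summing over $a$ proves the bound. ∎

**Proof of Theorem 5.** Here $L_*$ is given by (1) with $\nu$ in place of $K$. Put $p=L^{D_1}$ and $q=L^{D_2}$. Since Ft-SVD truncation is optimal, it suffices to exhibit an approximant of tubal rank at most $r$.

Suppose $q\le r$. Then $(\nu r)^{1/(D+D_2)}\lesssim L+1\lesssim r^{1/D_2}$, so $\nu\lesssim r^{D/D_2}$ and $L_*\asymp r^{1/D_2}$. Thus $\Phi_\nu(L_*)\asymp r^{-2s/D_2}$, and (5) gives the bound.

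Suppose $q>r$. Then $L\asymp L_*$. With $b=\lfloor r/2\rfloor\ge r/3$, there are $m=\lceil q/b\rceil\le2q/b$ groups of size at most $t=pb$. Therefore
$$tm^2\le4pq^2/b\le12L^{D+D_2}/r\le\nu/144,$$
and Lemmas B.1 and B.2 apply. Two groups involve at most $r$ values of $j$, so the function $H$ has tubal rank at most $r$. By (4), the event $\mathcal A$ contributes $O(\nu\,\Phi_\nu(L))$.

Off $\mathcal A$, use $H=0$. Minkowski's inequality gives $(\mathbb E\|\Gamma F\|^4)^{1/2}\lesssim\nu$. By Cauchy–Schwarz, this event contributes at most a constant times
$$\nu\,me^{-t/2}\le\nu L^{D_2}e^{-L/2}.$$
Since $\nu\lesssim L^{D+D_2}$, we have $\Phi_\nu(L)\gtrsim L^{-2s-D_2}$. So this contribution is also $O(\nu\,\Phi_\nu(L))$.

Finally, let $\Gamma=UU^\top$, where $U\in\mathbb R^{K\times\nu}$ has orthonormal columns. Then $U^\top F$ satisfies Assumption 1 with $\nu$ outputs, and $MU$ is a tight frame for every $M\in O(K)$. Theorem 2, proved independently below, gives the matching lower bound. ∎

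## C Lower Bounds

Throughout this section, $G$ is a standard Gaussian $K\times n$ matrix.

### C.1 Sets with Few Parameters

For $P\ge1$, call a set a *$(P,\tau)$-set* if it is covered by the images of at most $2^P$ polynomial maps on $\mathbb R^P$ of degree at most $\tau$.

**Lemma C.1.** *There is $c_1(\tau)>0$ with the following property. If $\mathcal V\subset\mathbb R^J$ is a $(P,\tau)$-set with $P\le c_1(\tau)J$, then a standard Gaussian vector $g$ satisfies $\operatorname{dist}(g,\mathcal V)^2\ge J/20$ with probability at least $1/2$.*

*Proof.* By Lemma A.2, the points of $\mathcal V$ have at most $(16e\tau J/P)^P$ sign vectors. For small $c_1$, this is at most $e^{J/100}$, and also $J\ge100$.

Fix one sign vector $\varepsilon$. The events $\{|g_i|\ge1,\ \operatorname{sign}g_i\ne\varepsilon_i\}$ are independent, and each has probability at least $0.15$. Each one that occurs contributes at least $1$ to the squared distance from any point with sign vector $\varepsilon$. By Hoeffding's inequality, fewer than $J/20$ occur with probability at most $e^{-J/50}$. A union bound gives failure probability at most $e^{-J/100}<1/2$. ∎

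If $\mathcal V\subset\mathbb R^{K\times n}$ is a $(P,\tau)$-set, then $\{AX:A\in\mathbb R^{K\times K},X\in\mathcal V\}$ is a $(P+K^2,\tau+1)$-set. Consequently,
$$P+K^2\le c_1(\tau+1)\,Kn\quad\Longrightarrow\quad\mathbb E\inf_{A,\ X\in\mathcal V}\|G-AX\|^2\ge Kn/40.\tag{7}$$
This handles $n\gg K$. For $n\le K$, we must use orthogonality to eliminate the transform.

**Lemma C.2.** *There is $c_2(\tau)>0$ with the following property. If $n\le K$ and $\mathcal V\subset\mathbb R^{K\times n}$ is a $(P,\tau)$-set with $P\le c_2n^2$, then*
$$\mathbb E\inf_{M\in O(K),\ X\in\mathcal V}\|MG-X\|^2\ge c_2n^2 .$$

*Proof.* Let $\eta=c_1(2\tau)/10$, and take $c_2\le\eta$. Since $P\ge1$, making $c_2$ small forces $n$ and $K$ to be large.

*Step 1: An invariant Gaussian matrix.* Split $G=[A,B]$ into $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$ columns, so that $n_1n_2\ge n^2/5$. Split other matrices in the same way. Put $T=(A^\top A)^{-1/2}$. The columns of $AT$ are orthonormal. So, given $A$, the $n_1\times n_2$ matrix $Z=TA^\top B$ is standard Gaussian.

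Let $h=\lfloor\eta n\rfloor$. Given $A$, the set
$$\mathcal W=\{TX_A^\top X_B+U:\ X\in\mathcal V,\ \operatorname{rank}U\le h\}$$
is a $(P+hn,2\tau)$-set, and $P+hn\le2\eta n^2\le c_1(2\tau)\,n_1n_2$. By Lemma C.1, $\operatorname{dist}(Z,\mathcal W)\ge n/10$ with probability at least $1/2$.

For large $K$, Lemma A.1 gives $\|T\|_{\rm op}\le4/\sqrt K$ and $\|B\|_{\rm op}\le3\sqrt K$ with probability at least $3/4$. We work on the intersection of these events, which has probability at least $1/4$.

*Step 2: Transferring the distance.* Take any $M\in O(K)$ and $X\in\mathcal V$. Put $R=MG-X$ and $\Delta=\|R\|$. Expanding $X_A^\top X_B=(MA-R_A)^\top(MB-R_B)$ gives
$$Z-TX_A^\top X_B=TR_A^\top MB+(MAT)^\top R_B-TR_A^\top R_B .$$
The first two terms have norms at most $12\Delta$ and $\Delta$.

Using the SVD, write $R_A=R'+R''$ with $\operatorname{rank}R'\le h$ and $\|R''\|_{\rm op}\le\Delta/\sqrt{h+1}$. The matrix $TR'^\top R_B$ has rank at most $h$ and can be absorbed into $U$. The remainder satisfies
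$$\|TR''^\top R_B\|\le\frac{4\Delta^2}{\sqrt{\eta nK}}\le\frac{4\Delta^2}{\sqrt\eta\,n}.$$
Hence $n/10\le13\Delta+4\Delta^2/(\sqrt\eta\,n)$. This forces $\Delta\ge c(\tau)\,n$ for all $M$ and $X$. Taking expectations and decreasing $c_2$ finishes the proof. ∎

### C.2 Tight Frames

A redundant frame allows arbitrarily many parameters, so counting them no longer works. We use a quadratic witness.

**Lemma C.3.** *There is an absolute constant $c_3>0$ with the following property. Let $\mathcal C\subset\mathbb R^n$ be a nonzero closed cone whose unit vectors have Gaussian width $\omega$. Suppose $(\omega+1)^2\le c_3\,n\min\{1,n/K\}$. Let $\Delta$ be the infimum of $\|MG-X\|$ over tight frames $M$ and matrices $X$ with rows in $\mathcal C$. Then $\mathbb E\Delta^2\gtrsim n\min\{n,K\}$.*

*Proof.* Put $\Xi=G^\top G-KI$, and let $\theta$ be the supremum of $|x^\top\Xi x|$ over unit vectors $x\in\mathcal C$. Integrating Lemma A.1 gives
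$$(\mathbb E\theta^2)^{1/2}\lesssim\sqrt K(\omega+1)+(\omega+1)^2\lesssim\sqrt{c_3}\,n,\qquad(\mathbb E\|\Xi\|_{\rm op}^4)^{1/4}\lesssim\sqrt{Kn}+n.$$
Also $(\mathbb E\|G\|^4)^{1/4}\lesssim\sqrt{Kn}$.

Let $Y=MG$, and let the rows of $X$ be nearest points of $\mathcal C$ to the rows of $Y$. A nearest point in a cone is orthogonal to its residual, so $\|X\|\le\|Y\|=\|G\|$. Since $Y^\top Y=G^\top G$,
$$\begin{aligned}\operatorname{tr}(\Xi G^\top G)&=\operatorname{tr}(X\Xi X^\top)+\operatorname{tr}\big((Y-X)\Xi(Y+X)^\top\big)\\&\le\theta\|G\|^2+2\|\Xi\|_{\rm op}\|G\|\,\|Y-X\|.\end{aligned}$$
The left side does not depend on $M$, and its mean is $\mathbb E\|\Xi\|^2=Kn(n+1)$. Take the infimum over $M$, then expectations. Hölder's inequality gives
$$Kn^2\le C\sqrt{c_3}\,Kn^2+C(\sqrt{Kn}+n)\sqrt{Kn}\,(\mathbb E\Delta^2)^{1/2}.$$
For small $c_3$, it follows that $\mathbb E\Delta^2\gtrsim Kn^2/(K+n)$. ∎

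### C.3 Proof of Theorem 2

Fix a dyadic box $Q_L$ with $n=pq$ indices, and let $G$ have the columns $g_{ij}$, $(i,j)\in Q_L$. Define the closed cones
$$\mathcal C_k=\{(A_{ij}/w_{ij})_{(i,j)\in Q_L}:\ \operatorname{rank}A\le k\}.$$
A function of rank $k$ has a coefficient matrix of rank at most $k$ on $Q_L$. So if the components of $MF$ are approximated at ranks $r_1,r_2,\dots$, the squared error on $Q_L$ is at least a constant times
$$L^{-2s-D}\|MG-X\|^2\quad\text{for some }X\text{ whose $k$-th row lies in }\mathcal C_{r_k}.\tag{8}$$
Errors on different boxes add. Let $C_0$ be a large constant. For $L\ge C_0L_*$, the definition (1) gives
$$rp\le C_0^{-1}\,n\min\{1,n/K\}.\tag{9}$$

*Tight frames.* Let $w_{\min}$ and $w_{\max}$ be the extreme weights on $Q_L$, and let division by $w$ act entrywise. A unit vector $x=A/w\in\mathcal C_r$ has $\|A\|\le w_{\max}$. Thus
$$\langle g,x\rangle=\langle g/w,A\rangle\le\sqrt r\,w_{\max}\|g/w\|_{\rm op}.$$
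Add independent Gaussian noise to equalize the variances of the entries of $g/w$. Jensen's inequality and Lemma A.1 then give $\mathbb E\|g/w\|_{\rm op}\lesssim\sqrt p/w_{\min}$. So the width of $\mathcal C_r$ satisfies $(\omega+1)^2\lesssim rp$.

By (9), Lemma C.3 applies at every dyadic $L\ge C_0L_*$. By (8), even after minimizing over $M$, this box contributes in expectation at least a constant times
$$K\,L^{-2s}\min\{1,L^D/K\}.\tag{10}$$
Summing with (6) proves the second bound.

*Multi-ranks.* There are at most $\binom{Kr+K}{K}\le2^{2Kr}$ rank profiles with $\sum_kr_k\le Kr$. For each profile, the matrices $X$ in (8) are the image of a quadratic map in at most $Kr(p+q)$ variables. Together they form a $(2Krp,2)$-set.

For $L\ge C_0L_*$, inequality (9) lets us apply Lemma C.2 when $n\le K$, and (7) when $n\ge C_0K$. Both give (10). Only boundedly many dyadic scales satisfy $K<n<C_0K$. For each of them, the expression (10) is comparable to its value at the first larger scale with $n\ge C_0K$. Omitting these scales therefore changes the sum (6) by at most a constant factor. This proves the first bound. ∎

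## D Remaining Proofs

### D.1 Proof of Theorem 1

For $r\ge2$, combine Theorem 2 with the upper bound of Theorem 5 at $\Gamma=I$.

For $r=1$, Lemma B.2 with $n=K_0=0$ and (4) give the upper bound $O(\Phi_K(1))$. If $2s\le D$, then $\Phi_K(1)\asymp\rho(K,1)$, which matches Theorem 2.

If $2s>D$, then $\Phi_K(1)\asymp1/K$, and we need a stronger lower bound. Let $Y_k$ be the leading $2\times2$ coefficient block of $(MF)^{(k)}$. The quantity
$$S=\sum_k\det Y_k=w_{11}w_{22}\langle g_{11},g_{22}\rangle-w_{12}w_{21}\langle g_{12},g_{21}\rangle$$
is the same for every orthogonal $M$. Its two terms are independent and centered, so $\mathbb E|S|\gtrsim\mathbb E|\langle g_{11},g_{22}\rangle|\gtrsim\sqrt K$. On the other hand,
$$|S|\le\sum_k\sigma_1(Y_k)\sigma_2(Y_k)\le\|F\|\sqrt{K E_1(M)}.$$
Take the infimum over $M$ and apply Cauchy–Schwarz, using $\mathbb E\|F\|^2\asymp K$. This gives $K\lesssim K^2\,\mathbb E\inf_ME_1(M)$. ∎

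### D.2 Proof of Theorem 3

Let $M=[g_1,\dots,g_K]^{-1}$, which exists almost surely, and let $H$ keep the first $K$ coefficients of $F$. Each component of $MH$ has a single nonzero coefficient. The expected error per output is $\sum_{a>K}w_a^2\lesssim K^{-2s/D}$. Together with (5), this proves the upper bound.

For the lower bound, take the smallest dyadic $L\ge C_0(r^{1/D_2}+K^{1/D})$. Then $2Krp+K^2\le3Kn/C_0$. On $Q_L$, the squared error of any admissible $H$ is at least a constant times $L^{-2s-D}\|G-M^{-1}X\|^2$, where $X$ lies in the $(2Krp,2)$-set of Appendix C.3. For large $C_0$, (7) gives $\mathbb E\inf_M\bar E_r(M)\gtrsim L^{-2s}$. ∎

### D.3 Proof of Theorem 4

Both upper bounds follow from (5). In case (I), $MF$ has the same law as $F$. The error per output is therefore that of a single output, and Theorem 3 with $K=1$ applies.

In case (II), take the smallest dyadic $L$ with $q\ge C_0r$. Let $G$ collect the $g_{ij}$ on $Q_L$, and let $V\in O(n)$ be an independent Haar matrix. The weights are constant on $Q_L$. So replacing $G$ by $GV$ changes neither $\Sigma_F$ nor the law of $F$. Hence $MG$ has the same law as $MGV$.

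Given $MG$, each row of $MGV$ is its norm times a uniformly distributed $p\times q$ matrix $\xi$ of unit norm. For a standard Gaussian $p\times q$ matrix $g$,
$$\mathbb E\sum_{j\le r}\sigma_j(\xi)^2\le r\,\frac{\mathbb E\|g\|_{\rm op}^2}{pq}\lesssim\frac rq .$$
For large $C_0$, the left side is at most $1/2$. Rank-$r$ approximation then loses at least half of $\mathbb E\|MG\|^2=Kn$. Thus $\mathbb E\,E_r(M)\gtrsim L^{-2s}\asymp r^{-2s/D_2}$. ∎

### D.4 Proof of Theorem 6

Write $d=L^{D_0}$ and $n=d^N=L^D$. The initial boxes are now $[d]^N$ and the dyadic boxes are $(d,2d]^N$. Estimates (4) and (6) are unchanged.

*Lower bound.* On a dyadic box, parametrize each component by its core and factor matrices. The admissible matrices $X$ then form a $(P,N+1)$-set with $P=K(r^N+Nrd)$. If $d\ge C_0d_*$, then
$$P\le(N+1)\,C_0^{-1}\,n\min\{n,K\}.$$
So Lemma C.2 gives (10) when $n\le K$, and (7) gives it when $n\ge C_0K$. Summing over scales as in the multi-rank part of Appendix C.3 proves the bound.

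*Upper bound.* Take $L=\lfloor(cd_*)^{1/D_0}\rfloor$ for a small constant $c\in(0,1)$.

If $d\le r$, then $d_*\asymp r$, so $K\lesssim r^N$ and $\Phi_K(d_*^{1/D_0})\asymp r^{-2s/D_0}$. Keeping the box $[r]^N$ attains this error.

If $d>r$, then $d\asymp d_*>r$. Put $b=\lfloor r/2\rfloor$ and partition $[d]^N$ in one of two ways.

- If $d_*=(Kr)^{1/(2N-1)}$, use groups of $b$ mode-1 fibers, with the last group possibly smaller. Then $t=bd$ and $tm^2\lesssim d^{2N-1}/r\le cK$. A tensor supported on two groups is a sum of at most $r$ elementary tensors.
- Otherwise $d_*=(Kr^N)^{1/(2N)}$. Use the $\lceil d/b\rceil^N$ cells of a grid of side $b$. Then $t=b^N$ and $tm^2\lesssim d^{2N}/r^N\le cK$. Two groups involve at most $r$ indices in each mode. Also $Kr^N=d_*^{2N}\ge Krd_*$, so $t\gtrsim d$.

In both cases, tensors supported on two groups have multilinear rank at most $(r,\dots,r)$. For small $c$, Lemmas B.1 and B.2 apply. By (4), the success event contributes $O(\Phi_K(L))$ per output.

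The failure probability is at most $d^{2N}e^{-c'd}$ for a constant $c'>0$. Since $K\lesssim d^{2N}$, we have $\Phi_K(L)\gtrsim L^{-2s-D}$. The Cauchy–Schwarz estimate of Appendix B therefore shows that failure also contributes $O(\Phi_K(L))$. Finally, $L\asymp d_*^{1/D_0}$. ∎
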